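# A New Penalty and a Sharp Consistency Theory for Penalized Regression-based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu et al. (2016) gave a mis-clustering bound for $L_0$-constrained clustering in a general likelihood model, assuming that the clusters do not overlap and that the true value of the constraint is known. We remove both assumptions. We first find the exact consistency threshold of their estimator for low-dimensional Gaussian data, and show that it is suboptimal when cluster proportions differ. We then reweight the grouping penalty and add a cross-fitting step. The resulting estimator satisfies a finite-sample bound whose main term is a local minimax classification error, with leading constant one. Under an identifiability condition, in every model of bounded bracketing dimension, it is locally uniformly consistent if and only if some procedure that is told the true densities is. No smoothness or tail condition is needed for this. For smooth families, including heavy-tailed ones, it attains the Bayes error up to a factor $1+o(1)$ with as many as $o(n/\log^3n)$ parameters per cluster.

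**Keywords:** Bracketing entropy, Clustering consistency, Exact recovery, Grouping penalty, Hellinger distance.

## 1. Introduction

Clustering can be posed as a regression problem. Each observation $x_i$ receives its own centroid $\mu_i$, and a grouping penalty forces many centroids to coincide. The method PRclust of Pan et al. (2013) uses a non-convex penalty that approximates the number of pairs with $\mu_i\ne\mu_j$.

Wu et al. (2016, Theorem 2) studied maximum likelihood under a constraint on this number. Their theorem is attractive because the model enters only through Hellinger distance and bracketing entropy. However, it excludes overlapping clusters, it needs the true number of unequal pairs, and it has no matching lower bound.

Sharp results have since been obtained in particular models. For isotropic Gaussian mixtures, see Ndaoud (2022), Chen and Yang (2021), Even et al. (2024) and Chen and Yang (2026). Jana et al. (2024) treat location mixtures with general tails. For known densities, Gassiat et al. (2023) compare the Bayes risks of clustering and classification.

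The closest work on general models is Dreveton et al. (2024). They study the error rate $e^{-(1+o(1))\mathrm{Ch}}$, where $\mathrm{Ch}$ is the smallest Chernoff information between two clusters. They attain it for Laplace mixtures and product exponential families, given the number of clusters and a good initial clustering. Their Theorems 5 and 6 require the dimension to be $o(\mathrm{Ch})$, which is $o(\log n)$ at the threshold for exact recovery.

This paper gives a sharp theory at the level of generality of Wu et al. (2016).

- Theorem 1 locates the threshold of the original estimator and shows why its penalty has to change.
- Theorem 2 is a finite-sample bound for overlapping clusters whose number and sizes are unknown.
- Theorem 3 is a necessary and sufficient condition for consistency. To our knowledge, no such condition was available for general models with unknown densities.
- Proposition 2 attains the Bayes error itself, not just its exponent, in dimension up to $o(n/\log^3n)$.

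Like the theorem of Wu et al. (2016), these are statistical results about global optimizers. We do not claim polynomial running time.

Section 2 constructs the estimator. Section 3 contains the theory and two examples, and Section 4 is a discussion. All proofs are in the appendices.

## 2. New Estimator

Let $\{f_\theta:\theta\in\Theta\}$ be an identifiable family of densities with respect to a $\sigma$-finite measure. We observe independent $x_i\sim f_{\mu_i^*}$, $1\le i\le n$, with $n\ge3$. The $\mu_i^*$ take $K\ge2$ distinct values $\theta_1,\dots,\theta_K$ on clusters $C_1^*,\dots,C_K^*$ of sizes $n_1,\dots,n_K$. Put $n_{\min}=\min_kn_k$.

Write $\mathcal L(\mu)=\sum_i\log f_{\mu_i}(x_i)$. Let $\mathcal C(\mu)$ be the partition defined by $\mu\in\Theta^n$, and let $\mathcal C^*=\mathcal C(\mu^*)$. The oracle estimator $\hat\mu^o$ maximizes the likelihood within each true cluster. Throughout, optimizers are assumed to exist and to be chosen measurably, with one fixed tie-breaking rule for within-cluster maximum likelihood.

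### 2.1 The Pair-count Constraint

The estimator $\hat\mu^{L_0}$ of Wu et al. (2016) solves

$$\min_\mu\ -\mathcal L(\mu)\quad\text{subject to}\quad\mathcal J(\mu):=\sum_{i<j}I(\mu_i\ne\mu_j)\le\mathcal J(\mu^*).\tag{1}$$

Their bound has the form $\exp\{-c\,n\,\mathcal C_{\min}+(m+1)\log n+2\}$, where $\mathcal C_{\min}$ is a normalized squared Hellinger distance to the nearest feasible wrong clustering. We cannot build on it directly, for two reasons.

First, moving one observation from a smallest cluster to another cluster is feasible and changes only one density. With the definitions as printed, this gives $n\mathcal C_{\min}\le1$, so their separation assumption (A2) cannot hold. Second, their proof uses that (1) permits at most $K$ clusters. But the sizes $(4,1,1)$ and $(3,3)$ both give $\mathcal J=9$.

The second point has a real effect. An estimator can enlarge a big cluster and spend the pairs it saves on isolating outliers.

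**Theorem 1** *Let $f_\theta$ be the $N(\theta,I_p)$ density, $\theta\in\mathbb R^p$, with $p=o(\log n)$ and $K$ fixed. Suppose that $n_k/n\to\pi_k>0$ and $\|\theta_k-\theta_l\|/\sqrt{2\log n}\to\delta_{kl}\in(0,\infty]$. Put $\beta_{kl}=|\pi_k-\pi_l|/\min_j\pi_j$.*

*(a) If $\delta_{kl}>1+\sqrt{1+\beta_{kl}}$ for all $k\ne l$, then $P(\mathcal C(\hat\mu^{L_0})=\mathcal C^*)\to1$.*

*(b) If $\delta_{kl}<1+\sqrt{1+\beta_{kl}}$ for some $k\ne l$, then $P(\mathcal C(\hat\mu^{L_0})=\mathcal C^*)\to0$.*

With known centroids, $\delta_{kl}>2$ suffices. Thus (1) needs extra separation whenever the proportions differ.

### 2.2 A Reweighted Grouping Penalty

Let $m_i=\#\{j:\mu_j=\mu_i\}$, so that $2\mathcal J(\mu)=\sum_i(n-m_i)$. We replace $n-m_i$ by $\log(n/m_i)$ and add a weighted pair count. Let $\hat\mu$ solve

$$\min_\mu\ -\mathcal L(\mu)+\sum_i\log\frac n{m_i}+\lambda\sum_{i<j}\frac{I(\mu_i\ne\mu_j)}{m_im_j}.\tag{2}$$

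If $\mu$ has $K'$ clusters, the last sum equals $\binom{K'}2$. The first two terms form the classification likelihood with mixing proportions (Symons, 1981), so (2) is a relative of the ICL criterion of Biernacki et al. (2000). It uses neither $K$ nor the cluster sizes.

We represent a cluster of size $w$ and centroid $\theta$ by its *intensity* $wf_\theta$. Let $\mathcal G=\{wf_\theta:w\ge0,\ \theta\in\Theta\}$. A solution of (2) gives a tuple of intensities, called the *fit*. The true tuple is

$$g=(n_1f_{\theta_1},\dots,n_Kf_{\theta_K}).$$

### 2.3 Cross-fitting

For nonnegative functions, let $H(u,v)=\|\sqrt u-\sqrt v\|_2$. For tuples of equal length, let $H^2(a,b)=\sum_kH^2(a_k,b_k)$, and let $d(a,b)$ be the minimum of $H(a,b)$ over reorderings of $a$. Let $\mathcal B(a,r)$ be the set of tuples from $\mathcal G$ within $H$-distance $r$ of $a$.

A classifier $\phi=(\phi_k)$ gives label $k$ to the point $x$ with probability $\phi_k(x)$. Define

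$$R(\phi,a)=\sum_k\int(1-\phi_k)a_k,\qquad\Omega(a,r)=\min_\phi\sup_{b\in\mathcal B(a,r)}R(\phi,b).\tag{3}$$

Thus $R(\phi,a)$ is the expected number of wrong labels under $a$. The minimum is attained, by weak\* compactness.

**Algorithm 1: Cross-fitted PRclust**

*Input:* the observations and tuning parameters $\lambda,r$.

1. Assign each observation to one of two halves by a fair coin.
2. Solve (2) on half $t=1,2$, and let $\hat a^{(t)}$ be twice the fit. If the two tuples have different lengths, return a single cluster. Otherwise order them to minimize $H(\hat a^{(1)},\hat a^{(2)})$.
3. For $t=1,2$, label the observations outside half $t$ by a classifier attaining $\Omega(\hat a^{(t)},r)$.

*Output:* the resulting partition $\tilde{\mathcal C}$ and the within-cluster maximum likelihood estimate $\tilde\mu$.

Step 3 adapts the robust tests between Hellinger balls of Le Cam (1973) and Birgé (1983). Splitting a sample and aligning the labels is also a known device; see, for example, Davis et al. (2021).

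## 3. Theory

### 3.1 The Overlap of the Clusters

For a tuple $a$, put $a_+=\sum_ka_k$ and $a_\vee=\max_ka_k$. Its *overlap* is

$$\omega(a)=\int(a_+-a_\vee)=\min_\phi R(\phi,a).$$

We write $\omega=\omega(g)=\Omega(g,0)$. This is the expected number of errors of the Bayes rule, which knows all densities and cluster sizes. The overlap limits every procedure.

**Proposition 1** *Let $a=(w_kf_{\vartheta_k})_{k\le K}$, with $\sum_kw_k=n$ and $w_{\min}=\min_kw_k\ge8K\log K$. Draw $n$ independent labels with probabilities $w_k/n$, and draw the observations from the corresponding densities. Any procedure, even one that knows $a$, recovers the partition by labels with probability at most $e^{-\omega(a)}+Ke^{-w_{\min}/8}$.*

### 3.2 Two Assumptions

Let $N(\delta,\mathcal F)$ be the least size of a set of functions that contains, for each $f\in\mathcal F$, some $u\ge f$ with $H(u,f)\le\delta$. We call such a $u$ a $\delta$-bracket. This number is at most the usual Hellinger bracketing number.

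**Assumption (B1):** There are $D\ge1$ and $L\ge n$ such that, for all $k$ and $0<\delta\le\epsilon\le1$,

$$N\big(\delta,\{f_\theta:H(f_\theta,f_{\theta_k})\le\epsilon\}\big)\le(2\epsilon/\delta)^D,\qquad N\big(\delta,\{f_\theta:\theta\in\Theta\}\big)\le(L/\delta)^D.$$

This plays the role of (A1) in Wu et al. (2016), but concerns the density of a single observation. Discontinuous densities and parameter-dependent supports are allowed.

Next define

$$Q(a,b)=H^2(a_\vee,b_+)+\omega(a)=\int a_++\int b_+-2\int\sqrt{a_\vee b_+}.$$

It is small when $a$ has little overlap and explains the unlabelled intensity $b_+$.

**Assumption (B2):** There is $\kappa\in(0,1]$ such that, for all $a\in\mathcal G^K$,

$$Q(a,g)+K(D+\omega)\ge\kappa\min\{d^2(a,g),\,n_{\min}\}.$$

This is a quantitative identifiability condition. Some condition of this kind is unavoidable. If two tuples without overlap have the same sum, data with independent random labels cannot distinguish them. We verify (B1) and (B2) in Sections 3.4 and 3.5.

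### 3.3 Clustering Consistency

Let $\operatorname{err}(\tilde{\mathcal C})$ be the number of mis-clustered observations under the best matching of clusters. Let $\ell(\mu)=n^{-1}\sum_iH^2(f_{\mu_i},f_{\mu_i^*})$.

For the estimator (2) without splitting, we use $\bar\Omega(r)=\sum_k\int_{E_k}g_k$, an outer integral if necessary. Here $E_k$ is the set of $x$ such that $a_l(x)\ge a_k(x)$ and $a_l(x)>0$ for some $l\ne k$ and $a\in\mathcal B(g,r)$.

**Theorem 2** *Assume (B1) and (B2). There is a constant $c$, depending only on $\kappa$, with the following property. Suppose that*

$$\lambda\ge c(D\log L+\omega),\qquad n_{\min}\ge cK^2\lambda,\qquad r^2\ge cK(D+\omega),$$

*and put $T=\min(r^2,K\lambda)/c$. Then*

$$P(\tilde\mu\ne\hat\mu^o)\le P(\tilde{\mathcal C}\ne\mathcal C^*)\le\Omega(g,2r)+7e^{-T},\tag{4}$$

$$E\operatorname{err}(\tilde{\mathcal C})\le\Omega(g,2r)+7ne^{-T},\tag{5}$$

$$P(\hat\mu\ne\hat\mu^o)\le P(\mathcal C(\hat\mu)\ne\mathcal C^*)\le\bar\Omega(r)+3e^{-T}.\tag{6}$$

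*In particular, the following hold as $n\to\infty$ with $\kappa$ fixed.*

*(A) (Clustering consistency) If $r\to\infty$ and $\Omega(g,2r)\to0$, then $P(\tilde{\mathcal C}\ne\mathcal C^*)\to0$.*

*(B) (Oracle risk) If the right side of (4) is $o(E\ell(\hat\mu^o))$, then $E\ell(\tilde\mu)=(1+o(1))E\ell(\hat\mu^o)$.*

The main term $\Omega(g,2r)$ is the minimax error of a classifier that is told the true intensities to within $2r$. Both $K$ and $D$ may grow polynomially in $n$.

For bounded $K$ and $D$, consistency can be characterized exactly, and $r$ need not be tuned. In Step 3, let $r$ be the largest integer $r\le n$ with $\Omega(\hat a^{(t)},r)\le1/r$, or $r=1$ if there is none. Let $\mathcal N(M)$ be the set of $\mu\in\Theta^n$ with $K$ clusters whose tuple of intensities lies within $d$-distance $M$ of $g$.

**Theorem 3** *Consider a sequence of problems satisfying (B1) and (B2) with $K,D,\kappa$ fixed. The model and $g$ may change with $n$. Let $\log L=o(\lambda)$ and $\lambda=o(n_{\min})$, and choose $r$ from the data as above. The following are equivalent.*

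*(i) For every $M$, $\ \sup_{\mu\in\mathcal N(M)}P_\mu(\tilde{\mathcal C}\ne\mathcal C(\mu))\to0$.*

*(ii) Some procedure that is told the $K$ true densities has the property in (i).*

*(iii) For every $M$, $\ \sup_{a\in\mathcal B(g,M)}\omega(a)\to0$.*

*(iv) For every $M$, $\ \Omega(g,M)\to0$.*

So, for locally uniform consistency, nothing is lost by not knowing the densities or the number of clusters.

### 3.4 Example: Smooth Families of Growing Dimension

Let $\Theta\subset\mathbb R^p$ be convex with nonempty interior, and let the densities be positive. Suppose that $\theta\mapsto\log f_\theta(x)$ is Lipschitz for every $x$. Suppose also that at each $\theta$ it has a gradient $S_\theta(x)$ for almost every $x$. Fix a constant $c_0\ge1$ and a function $\tau$ decreasing to zero, both independent of $n$ and $p$. Assume that $\operatorname{diam}\Theta\le n^{c_0}$ and that:

- **(R1)** $E_\theta\exp(|e'S_\theta|/c_0)\le2$ for all $\theta$ and all unit vectors $e$.
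- **(R2)** $H(f_\theta,f_{\vartheta})\ge\min(1,\|\theta-\vartheta\|)/c_0$ and $\int\min(f_\theta,f_\vartheta)\le\tau(\|\theta-\vartheta\|)$ for all $\theta,\vartheta$.

Condition (R1) restricts the tails of the score, not those of the data. Both conditions pass to product models with dimension-free constants, because the coordinate scores are independent and centered and the Hellinger affinities multiply.

They therefore hold for independent Gaussian, Laplace, logistic or Student coordinates, including Cauchy, with unknown locations and with unknown scales in a fixed compact subinterval of $(0,\infty)$. They also hold for products of a regular one-parameter exponential family, with natural parameters in a fixed compact interval.

**Proposition 2** *In this setting, let $\Delta=\min_{k\ne l}\|\theta_k-\theta_l\|$, and suppose that*

$$(n/n_{\min})^5\,\tau(\Delta/2)\to0,\qquad K^2p\log^3n=o(n_{\min}).$$

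*Then, for large $n$, (B1) holds with $D=O(p\log2p)$ and $L=n$, and (B2) holds with a fixed $\kappa$.*

*Put $\omega'=\omega+n^{-c_0}$ and let $c'$ be a sufficiently large constant. There are tuning parameters satisfying*

$$c'(p\log^2n+\omega)\le\lambda=o\Big(\frac{n_{\min}}{K^2}\Big),\qquad c'K(p\log n+\omega)\le r^2=o\Big(\frac{n_{\min}}{\log^2(n/\omega')}\Big),$$

*and for any such choice*

$$P(\tilde{\mathcal C}\ne\mathcal C^*)\le E\operatorname{err}(\tilde{\mathcal C})\le(1+o(1))\,(\omega+n^{-c_0}).$$

For fixed $K$ and comparable sizes, the hypotheses reduce to $\Delta\to\infty$ and $p=o(n/\log^3n)$. Since $\omega\le Kne^{-\mathrm{Ch}}$, the bound sharpens the Chernoff rate whenever that rate is not smaller than every power of $n$.

The constant one matches the lower bound. If $\omega\to0$ and $\omega\ge n^{-c_0}$, Proposition 1 shows that every procedure fails with probability at least $(1-o(1))\omega$ under random labels. As a heavy-tailed illustration, two equal univariate Student clusters with $\nu$ degrees of freedom have $\omega\asymp n\Delta^{-\nu}$. Their consistency boundary is $\Delta\asymp n^{1/\nu}$.

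### 3.5 Example: Truncated Gaussian Distributions

This is the example of Wu et al. (2016). Let

$$f_\theta(x)\propto e^{-\|x-\theta\|^2/2}\,I(\|x-\theta\|\le s_0).$$

Fix $p$, $K$, $s_0$ and the centroids, with $\min_{k\ne l}\|\theta_k-\theta_l\|=2s_0$, so that the closest supports touch. Let $\Theta$ be a closed ball with the centroids in its interior, and let $n_k/n\to\pi_k>0$.

**Proposition 3** *(a) If $p\ge2$, then (B1) and (B2) hold for large $n$, with fixed $D,\kappa$ and $L=n$. For $\lambda=r^2=c'\log n$ with $c'$ large, both $\mathcal C(\hat\mu)$ and $\tilde{\mathcal C}$ differ from $\mathcal C^*$ with probability*

$$O\big(n^{-(p-1)/2}(\log n)^{(p+1)/2}\big).$$

*(b) If $p=1$, statement (ii) of Theorem 3 fails, although $\omega=0$.*

*(c) Suppose that two touching clusters have $\pi_k\ne\pi_l$. Then (1) with the least squares loss, as used in that example, recovers $\mathcal C^*$ with probability tending to zero.*

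## 4. Discussion

Overlap between clusters does not by itself prevent consistency, and its absence does not guarantee locally uniform consistency. What matters is whether the overlap stays small over perturbations too small for the data to detect. The pair-count constraint does not reach this limit when proportions differ. The reweighted penalty with cross-fitting does.

The results have limits. The equivalence in Theorem 3 is proved only for bounded $K$ and $D$, and only for the cross-fitted estimator. The factor $K^2$ in the condition on $n_{\min}$ is not claimed to be optimal. Gaussian mixtures with $p$ of order $n$ or larger, which the specialized papers in Section 1 cover, are outside our assumptions. Finally, we have not shown that a local algorithm such as DC-ADMM attains the same bounds.

## Appendix A.

**Proof of Theorem 1.** The loss is $\sum_i\|x_i-\mu_i\|^2$. The constraint says that the sum of the squared cluster sizes is at least $\sum_kn_k^2$. Put $\varepsilon_i=x_i-\mu_i^*$ and $s=\sqrt{2\log n}$. With probability tending to one,

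$$\max_i\|\varepsilon_i\|\le(1+o(1))s,\qquad\sum_i\|\varepsilon_i\|^2=o(ns^2).$$

(a) Comparison with $\mu^*$ gives $\sum_i\|\hat\mu_i^{L_0}-\mu_i^*\|^2\le4\sum_i\|\varepsilon_i\|^2$. So, for some $\eta\to0$, all but $\eta n$ indices satisfy $\|\hat\mu_i^{L_0}-\mu_i^*\|\le\eta s$. Call these indices good. Good indices from different true clusters lie in different fitted clusters.

Let $G_k$ be the fitted cluster containing the most good indices of $C_k^*$, say $t_k$ of them. Counting ordered pairs within fitted clusters gives

$$\sum_kn_k^2\le\sum_kn_kt_k+2\eta n^2.$$

Hence $t_k=n_k-o(n)$. The $G_k$ are distinct, and the centroid $\vartheta_k$ of $G_k$ is within $\eta s$ of $\theta_k$.

Let $u_{kl}=|C_k^*\cap G_l|$ for $k\ne l$, and let $u=\sum u_{kl}$. Let $v$ be the number of indices outside $\bigcup_kG_k$. Then $u+v=o(n)$, and the constraint gives

$$0\le\sum_k(|G_k|^2-n_k^2)+v^2\le2\sum_{k\ne l}u_{kl}(n_l-n_k)-2vn_{\min}+O\big((u+v)^2\big).$$

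Therefore $v\le\sum u_{kl}(\beta_{kl}+o(1))$.

Now compare with the feasible vector that assigns $\vartheta_k$ to all of $C_k^*$. With $s'=\max_i\|\varepsilon_i\|+\eta s\le(1+o(1))s$, optimality implies

$$0\ge\sum_{k\ne l}u_{kl}\big\{(\|\theta_k-\theta_l\|-s')^2-s'^2\big\}-vs'^2.$$

Since $(\delta_{kl}-1)^2-1>\beta_{kl}$, this forces $u=0$, and then $v=0$.

(b) Order the pair so that $n_l\ge n_k$, and write $\delta=\delta_{kl}$ and $\beta=\beta_{kl}$. If $\delta<2$, put $(u,v)=(1,0)$. Otherwise choose fixed positive integers with $\delta^2-2\delta<v/u<\beta$.

Let $e$ be the unit vector from $\theta_k$ to $\theta_l$. Besides the bound on $\max_i\|\varepsilon_i\|$, we use two facts that hold with probability tending to one. Every cluster mean is within $o(s)$ of its centroid. Every cluster has at least $u+v$ points with $e'\varepsilon_i\ge(1-o(1))s$.

Start from $\mathcal C^*$ with its sample means as centroids. Move $u$ such points from cluster $k$ to cluster $l$. Make singletons of $v$ other such points from a smallest cluster. The loss changes by

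$$\{u(\delta^2-2\delta)-v+o(1)\}s^2<0.$$

If $v=0$, the sum of squared sizes increases because $n_l\ge n_k$. If $v>0$, it changes by $2u(n_l-n_k)-2vn_{\min}+O(1)>0$. So a feasible vector beats every vector with partition $\mathcal C^*$. ■

The remaining proofs use some elementary facts. The quantities $H^2$, $R$, $\omega$ and $Q$ scale linearly when all intensities are multiplied by a constant, and $\omega(a)$ is increasing in $a$. Both $H(a_+,b_+)$ and $H(a_\vee,b_\vee)$ are at most $H(a,b)$. By the triangle inequality, $\sqrt{R(\phi,\cdot)}$, $\sqrt{\omega(\cdot)}$ and $\sqrt{Q(a,\cdot)}$ are 1-Lipschitz for $H$. Finally, for densities $f,f'$,

$$H^2(wf,w'f')=(\sqrt w-\sqrt{w'})^2+\sqrt{ww'}\,H^2(f,f').\tag{7}$$

The first lemma is a version of the likelihood ratio inequality of Wong and Shen (1995) for observations that are not identically distributed.

**Lemma 1.** *There is an absolute constant $c_1\ge1$ with the following property. Let $y_1,\dots,y_m$ be independent, with densities summing to $b$. For $s\ge0$ with $\int s\le m$, put*

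$$\Lambda(s)=\sum_i\log\frac{s(y_i)}{b(y_i)},\qquad q(s)=2m-2\int\sqrt{sb}.$$

*Let $\mathcal S$ be a class of such functions, let $V\ge1$, and let $c_1V\le q_*\le\infty$. Suppose that*

$$N\big(2^{-j}\rho,\{s\in\mathcal S:q(s)\le\rho^2\}\big)\le e^{Vj}$$

*for all integers $j\ge1$ and all finite $\rho$ with $c_1V\le\rho^2\le4q_*$. Then, with probability at least $1-e^{-V}$,*

$$\Lambda(s)\le-q(s)/2+c_1V\quad\text{for all }s\in\mathcal S\text{ with }q(s)\le q_*.$$

**Proof of Lemma 1.** Fix an admissible $\rho$ and an $s$ with $q(s)\le\rho^2$. Note that $H^2(s,b)\le q(s)$. Let $u_j$ be the minimum of the brackets of $s$ at levels $1,\dots,j$. Then $u_1\ge u_2\ge\dots\ge s$ and $H(u_j,s)\le2^{-j}\rho$. As $s$ varies, $(u_1,\dots,u_j)$ takes at most $e^{Vj^2}$ values.

Let $\psi(v)=v-1$ for $0\le v\le1$ and $\psi(v)=\log v$ for $v>1$. This function is increasing and 1-Lipschitz, and $\log v\le\psi(v)\le v-1$. Put $\psi_j=\psi(\sqrt{u_j/b})$. Put $\xi_1=\psi_1$ and $\xi_j=\psi_j-\psi_{j-1}$ for $j\ge2$.

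For $Z(\xi)=\sum_i\xi(y_i)-\int\xi b$, independence gives

$$\log Ee^{tZ(\xi)}\le\int(e^{t\xi}-1-t\xi)\,b.$$

For $0<t\le1$ we have $e^{t\psi(v)}-1-t\psi(v)\le t^2(v-1)^2/2$. When $v\le1$, this follows from $e^z-1-z\le z^2/2$ for $z\le0$. When $v>1$, the left side is at most $t^2(v-1-\log v)$. Hence

$$\log Ee^{tZ(\xi_1)}\le t^2H^2(u_1,b)/2,\qquad H(u_1,b)\le3\rho/2.$$

For $j\ge2$ we have $\xi_j\le0$, so for every $t>0$

$$\log Ee^{tZ(\xi_j)}\le t^2H^2(u_j,u_{j-1})/2,\qquad H(u_j,u_{j-1})\le2^{1-j}\rho.$$

Put $z_j=1/\{32j(j+1)\}$. Chernoff's bound, with $t=4z_1/9$ when $j=1$, gives

$$P\big(Z(\xi_j)>z_j\rho^2\big)\le\exp(-4^jz_j^2\rho^2/18)\le e^{-\alpha j^2\rho^2}$$

for an absolute constant $\alpha>0$. Thus, outside an event of probability at most $\sum_je^{-j^2(\alpha\rho^2-V)}$, we have for all such $s$ and all $J$

$$\tfrac12\Lambda(s)\le\sum_i\psi_J(y_i)\le\int\sqrt{u_Jb}-m+\rho^2/32.$$

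Letting $J\to\infty$ gives $\Lambda(s)\le-q(s)+\rho^2/16$.

Apply this for the values $\rho^2=4^ic_1V\le4q_*$, $i\ge0$. If $c_1$ is large, the exceptional probabilities sum to at most $e^{-V}$. For each $s$, use the least such $\rho^2\ge q(s)$. It is at most $\max\{c_1V,4q(s)\}$, and the claim follows. ■

**Lemma 2.** *Assume (B1). Let $h$ be $g$ or $g/2$, let $0<\sigma^2\le n_{\min}/32$, and let $0<\eta\le1$. There is a set of at most $(16/\eta)^{2KD}$ tuples that contains, for each $a\in\mathcal B(h,\sigma)$, some $u\ge a$ with $H(u,a)\le6\eta\sigma$.*

**Proof of Lemma 2.** Write $h_k=w_kf_{\theta_k}$. Given $a$, put

$$j_k=1+\big\lfloor\sqrt K\,H(a_k,h_k)/\sigma\big\rfloor,\qquad\sigma_k=j_k\sigma/\sqrt K.$$

Then $\sum_kj_k\le2K$, so there are at most $4^K$ vectors $(j_k)$. Also $H(a_k,h_k)\le\sigma_k$ and $\sum_k\sigma_k^2\le4\sigma^2$, whence $\sigma_k\le\sqrt{w_k}/2$.

Let $a_k=wf_\theta$. By (7), $|\sqrt w-\sqrt{w_k}|\le\sigma_k$ and $H^2(f_\theta,f_{\theta_k})\le2\sigma_k^2/w_k\le1$. Round $\sqrt w$ upward on a grid of mesh $\eta\sigma_k$. This gives at most $4/\eta$ values, each at most $2\sqrt{w_k}$. Bracket $f_\theta$ to accuracy $\eta\sigma_k/\sqrt{w_k}$, which needs at most $(3/\eta)^D$ functions.

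Let $u_k$ be the rounded weight times the bracket. Then $u_k\ge a_k$ and $H(u_k,a_k)\le3\eta\sigma_k$. Summing the squared errors and multiplying the counts proves the lemma. ■

**Lemma 3.** *Assume (B1) and (B2). There is $c_2\ge1$, depending only on $\kappa$, with the following property. Let $h$ be $g$ or $g/2$. Take $m\le n$ independent observations, $N_k$ of them from $f_{\vartheta_k}$, and put $\gamma=(N_kf_{\vartheta_k})_{k\le K}$. Suppose that*

$$H^2(\gamma,h)+K\omega(\gamma)+K(D+\omega)\le T\le K\lambda/c_2,\quad\lambda\ge c_2D\log L,\quad n_{\min}\ge c_2K^2\lambda.$$

*Then, with probability at least $1-3e^{-T}$, the fit $\hat a$ from (2) has exactly $K$ components and $d^2(\hat a,h)\le c_2T$.*

**Proof of Lemma 3.** Use the notation of Lemma 1 with $b=\gamma_+$. If $a$ has total mass $m$, then $q(a_\vee)=Q(a,\gamma)$. Let $\hat K$ be the length of $\hat a$.

*Step 1: a basic inequality.* Problem (2) maximizes $\sum_i\log a_{j(i)}(y_i)-\lambda\binom{K'}2$, where $j(i)$ is the cluster of observation $i$ and $K'$ is the number of clusters. For a given assignment, the cluster sizes maximize this expression among all weights of total at most $m$, by Gibbs' inequality.

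Compare the optimum with the clustering that gives $y_i$ a centroid $\vartheta_k$ for which $\gamma_k(y_i)$ is largest. This yields

$$\Lambda(\hat a_\vee)\ge-W+\lambda\Big\{\binom{\hat K}2-\binom K2\Big\},\qquad W=\sum_i\log\frac{b(y_i)}{\gamma_\vee(y_i)}.\tag{8}$$

Since $b\le K\gamma_\vee$,

$$Ee^W\le\exp\int b\,\frac{b-\gamma_\vee}{\gamma_\vee}\le e^{K\omega(\gamma)}\le e^T.$$

So $W\le2T$ except with probability $e^{-T}$.

*Step 2: no extra clusters.* For $K'\ge K$, consider the functions $a_\vee$ for which $a\in\mathcal G^{K'}$ has integer weights summing to $m$. There are at most $(n+1)^{K'}$ weight vectors. Bracketing each density to accuracy $2^{-j}/\sqrt n$ brackets $a_\vee$ to accuracy $2^{-j}$. By (B1), at most $\exp(5jK'D\log L)$ brackets are needed.

Apply Lemma 1 with $V=5K'D\log L+T$ and $q_*=\infty$, for every $K'\ge K$. The total exceptional probability is at most $e^{-T}$. Take $K'=\max(K,\hat K)$, padding $\hat a$ with zeros if needed. For $c_2$ large, (8) gives

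$$\tfrac12Q(\hat a,\gamma)+\lambda\Big\{\binom{\hat K}2-\binom K2\Big\}\le5c_1K'D\log L+(c_1+2)T<\tfrac12K'\lambda.$$

If $\hat K>K$, the left side is at least $(\hat K-1)\lambda\ge K'\lambda/2$, a contradiction. Thus $\hat K\le K$ and $Q(\hat a,\gamma)\le K^2\lambda$.

*Step 3: no missing clusters.* Let $T\le\rho^2\le4K^2\lambda$, and let $a\in\mathcal G^K$ satisfy $Q(a,\gamma)\le\rho^2$. Then

$$Q(a,h)+K(D+\omega)\le2\rho^2+2T\le4\rho^2.$$

Applying (B2) to $a$ or to $2a$ gives $\kappa\min\{d^2(a,h),n_{\min}/2\}\le4\rho^2$. If $c_2\ge512/\kappa$, it follows that

$$d^2(a,h)\le4\rho^2/\kappa\le n_{\min}/32.\tag{9}$$

This applies to the padded $\hat a$. A zero component would give $d^2(\hat a,h)\ge n_{\min}/2$, so $\hat K=K$.

*Step 4: removing the logarithm.* By (9), we may use Lemma 2 with $\sigma=2\rho/\sqrt\kappa$ and $\eta=2^{-j}\sqrt\kappa/12$. This verifies the hypothesis of Lemma 1 for tuples in $\mathcal G^K$ of total mass $m$, with

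$$V=2T\log(384/\sqrt\kappa),\qquad q_*=K^2\lambda.$$

Here $q_*\ge c_1V$ if $c_2$ is large. Except with a further probability $e^{-T}$, (8) now gives $Q(\hat a,\gamma)\le2c_1V+4T$. Applying (9) with $\rho^2=2c_1V+4T$ gives $d^2(\hat a,h)\le c_2T$ for $c_2$ large. ■

**Proof of Theorem 2.** Take $c=40c_2$. The hypotheses give $K(D+\omega)\le T\le K\lambda/(40c_2)$.

*The split.* Let $\gamma^{(t)}$ be the true tuple of half $t$. Let $N_k$ be the number of points of $C_k^*$ in the first half, and put $\zeta_k=(2N_k-n_k)/\sqrt{n_k}$. For both halves, $H^2(\gamma^{(t)},g/2)\le\sum_k\zeta_k^2/2$. The $\zeta_k$ are independent and sub-Gaussian with variance factor one, so $Ee^{\zeta_k^2/4}\le\sqrt2$. Since $T\ge K$,

$$P\Big(\max_tH^2(\gamma^{(t)},g/2)>3T\Big)\le2^{K/2}e^{-3T/2}\le e^{-T}.\tag{10}$$

Call the split good if this event does not occur.

By monotonicity, $\omega(\gamma^{(t)})\le\omega$. So, given a good split, Lemma 3 applies to each half with $5T$ in place of $T$. Let $\mathcal E_t$ be the event that the split is good and the conclusion of the lemma holds in half $t$. This event depends only on the split and on half $t$. Moreover, $P(\mathcal E_1\cap\mathcal E_2)\ge1-7e^{-T}$.

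On $\mathcal E_t$, order $\hat a^{(t)}$ to be closest to $g$. Then

$$H^2(\hat a^{(t)},g)\le10c_2T\le\min\Big(\frac{r^2}4,\frac{n_{\min}}{64}\Big),\qquad H^2(2\gamma^{(3-t)},g)\le6T\le\frac{r^2}4.\tag{11}$$

*The alignment.* For $k\ne l$, the Cauchy–Schwarz inequality gives $\int\sqrt{g_kg_l}\le\{\omega(n_k+n_l)\}^{1/2}$. Since $\omega\le n_{\min}/8$, we get $H^2(g_k,g_l)\ge n_{\min}$. By (11), the correct matching of the two fits has distance at most $\sqrt{n_{\min}}/4$. Every other matching has distance at least $3\sqrt{n_{\min}}/4$. So Step 2 of Algorithm 1 aligns the labels correctly on $\mathcal E_1\cap\mathcal E_2$.

*The labels.* On $\mathcal E_t$, (11) gives $2\gamma^{(3-t)}\in\mathcal B(\hat a^{(t)},r)\subset\mathcal B(g,2r)$. Let $\phi^{(t)}$ be the classifier built from half $t$. Conditionally on the split and on half $t$, its expected number of errors in the other half is

$$R(\phi^{(t)},\gamma^{(3-t)})\le\tfrac12\Omega(\hat a^{(t)},r)\le\tfrac12\Omega(g,2r).\tag{12}$$

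Hence $E[\operatorname{err}(\tilde{\mathcal C})\,I(\mathcal E_1\cap\mathcal E_2)]\le\Omega(g,2r)$. This proves (5), and (4) follows by Markov's inequality. Part (A) follows because $\lambda\ge\log n$. Part (B) follows from $|E\ell(\tilde\mu)-E\ell(\hat\mu^o)|\le2P(\tilde\mu\ne\hat\mu^o)$.

*The estimator without splitting.* Apply Lemma 3 with $\gamma=h=g$ and with $2T$ in place of $T$. Except with probability $3e^{-T}$, the fit has $K$ components and can be ordered to lie in $\mathcal B(g,r)$.

Each $x_i$ is assigned to a cluster $l$ with $\hat a_l(x_i)=\hat a_\vee(x_i)>0$. Otherwise, moving it and updating the weights would improve (2), by Gibbs' inequality. So an error at $i\in C_k^*$ requires $x_i\in E_k$. A union bound gives (6). ■

**Proof of Proposition 1.** The labels are independent given the data. So the largest probability of guessing the whole label vector is

$$\Big(\frac1n\int a_\vee\Big)^n=\Big(1-\frac{\omega(a)}n\Big)^n\le e^{-\omega(a)}.$$

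Suppose first that $\omega(a)>w_{\min}/4$. Giving the blocks of an estimated partition distinct random labels shows that the partition is correct with probability at most $K!\,e^{-\omega(a)}\le e^{-w_{\min}/8}$.

Otherwise, give each block the most frequent Bayes label among its points. Let $X_k$ and $Y_k$ count the points of label $k$ that the Bayes rule classifies correctly and incorrectly. Since $EY_k\le w_k/4$ and $EX_k\ge3w_k/4$,

$$P(Y_k\ge X_k)\le E\,2^{Y_k-X_k}\le\exp(EY_k-EX_k/2)\le e^{-w_k/8}.$$

If the partition is correct and $Y_k<X_k$ for every $k$, all labels are correct. The bound follows. ■

**Proof of Theorem 3.** Clearly (i) implies (ii).

*(ii) implies (iii).* First take a sequence $a=(n_kf_{\vartheta_k})\in\mathcal B(g,M)$ with distinct $\vartheta_k$. Draw labels as in Proposition 1, with counts $N_k$, and put $g'=(N_kf_{\vartheta_k})$. Then

$$EH^2(g',a)\le\sum_k\operatorname{Var}(N_k)/n_k\le K.$$

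For large $n$, the resulting $\mu$ therefore lies in $\mathcal N(M+M')$ with probability at least $1-K/M'^2$. As $M'$ is arbitrary, the procedure in (ii) succeeds with probability tending to one. Proposition 1 gives $\omega(a)\to0$.

In particular $\omega\to0$, so the overlap is bounded on every ball of fixed radius. Two equal centroids in $(n_kf_{\vartheta_k})$ would give overlap at least $n_{\min}$. So distinctness is automatic for large $n$.

Now let $a=(w_kf_{\vartheta_k})$ be any element of $\mathcal B(g,M)$. By (7), $a'=(n_kf_{\vartheta_k})$ lies in $\mathcal B(g,2M)$, and $a\le2a'$ for large $n$. Hence $\omega(a)\le2\omega(a')\to0$. This implication used only that $K$ is fixed and $n_{\min}\to\infty$.

*(iii) implies (iv).* Fix $M$ and $\epsilon>0$. By Lemma 2, $\mathcal B(g,M)$ contains an $\epsilon$-net $a^1,\dots,a^J$ with $J$ bounded in $n$. Let $\phi$ choose a label $k$ that maximizes $\max_ja_k^j(x)$.

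If $k$ is not chosen at $x$, then $a_k^j(x)\le a_l^{j'}(x)$ for some $l\ne k$ and some $j'$. Therefore

$$R(\phi,a^j)\le\sum_{k\ne l}\sum_{j'}\int\min(a_k^j,a_l^{j'})\le K^2J\sup_{a\in\mathcal B(g,2M)}\omega(a)\to0.$$

For the second inequality, substitute $a_k^j$ and $a_l^{j'}$ for two components of $g$. Since $\sqrt{R(\phi,\cdot)}$ is 1-Lipschitz, $\limsup\Omega(g,M)\le\epsilon^2$. As $\epsilon$ is arbitrary, (iv) follows.

*(iv) implies (i).* Fix $M$ and $T\ge M^2+K(D+1)$, and let the true tuple be $g'\in\mathcal B(g,M)$. For large $n$, uniformly in $g'$, both $\omega$ and $\omega(g')$ are at most one.

By (10) applied to $g'$, both halves satisfy $H^2(\gamma^{(t)},g/2)\le6T+M^2\le7T$, except with probability $e^{-T}$. Lemma 3 then applies with $9T$ in place of $T$.

Put $r_0=\lceil(72c_2T)^{1/2}\rceil$, and define $\mathcal E_t$ as before. On $\mathcal E_t$, both $\hat a^{(t)}$ and $2\gamma^{(3-t)}$ are within $r_0/2$ of $g$. For large $n$ the alignment is correct on $\mathcal E_1\cap\mathcal E_2$, and on $\mathcal E_t$

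$$\Omega(\hat a^{(t)},r_0)\le\Omega(g,2r_0)\le1/r_0.$$

So the selected radius satisfies $r\ge r_0$. It depends only on half $t$. The first inequality of (12) therefore bounds the expected number of errors in the other half by $1/(2r_0)$. Thus

$$\limsup_n\sup_{\mu\in\mathcal N(M)}P_\mu(\tilde{\mathcal C}\ne\mathcal C(\mu))\le1/r_0+7e^{-T}.$$

Letting $T\to\infty$ proves (i). ■

## Appendix B.

Let $A_1,\dots,A_K$ partition the sample space so that $g_k=g_\vee$ almost everywhere on $A_k$. Then $\sum_k\int_{A_k^c}g_k=\omega$.

**Lemma 4.** *Suppose that the following hold for some $\epsilon_0,\kappa_0\in(0,1]$.*

*(P) If $H(f_\theta,f_{\theta_k})\le\epsilon_0$, then $\int_{A_k^c}(\sqrt{f_\theta}-\sqrt{f_{\theta_k}})^2\le H^2(f_\theta,f_{\theta_k})/24$.*

*(G) If $a\in\mathcal G^K$ and $Q(a,g)\le\kappa_0n_{\min}$, then $d^2(a,g)\le\epsilon_0^2n_{\min}/4$.*

*Then (B2) holds with $\kappa=\min(\kappa_0,1/104)$.*

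**Proof of Lemma 4.** We may assume that $Q=Q(a,g)\le\kappa_0n_{\min}$. Order $a=(w_kf_{\vartheta_k})$ so that $H=H(a,g)=d(a,g)$. By (G) and (7),

$$\tfrac12\le\sqrt{w_k/n_k}\le\tfrac32,\qquad H(f_{\vartheta_k},f_{\theta_k})\le\epsilon_0,\qquad w_kH^2(f_{\vartheta_k},f_{\theta_k})\le\tfrac32H^2(a_k,g_k).$$

Put $X^2=\sum_k\int_{A_k^c}a_k$. By (P) and the triangle inequality, $X\le H/4+\frac32\sqrt\omega$.

Let $\bar a=\sum_ka_kI_{A_k}$. Restricting the $k$th components of $a$ and $g$ to $A_k$ gives $H\le H(\bar a,g_\vee)+X+\sqrt\omega$. Also $H(\bar a,a_\vee)\le X$, $H(a_\vee,g_+)\le\sqrt Q$ and $H(g_+,g_\vee)\le\sqrt\omega$. Hence

$$H\le\sqrt Q+2X+2\sqrt\omega\le\sqrt Q+H/2+5\sqrt\omega.$$

It follows that $H^2\le104(Q+\omega)$. ■

**Proof of Proposition 2.** Implied constants depend only on $c_0$ and $\tau$. We have $K\le n/n_{\min}$ and

$$\omega\le\sum_{k<l}\int\min(g_k,g_l)\le Kn\,\tau(\Delta).$$

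Using $y\log^2(1/y)=O(\sqrt y)$ at $y=\omega/n$, the hypotheses show that $K^2n\tau(\Delta/2)$, $K^2\omega$ and $K\omega\log^2(n/\omega)$ are all $o(n_{\min})$. In particular, both tuning ranges are nonempty.

*Perturbing a probability.* Fix a set $E$ and a unit vector $e$. Let $P_t=\int_Ef_{\theta+te}$ along a segment in $\Theta$. By Fubini's theorem, $P_t$ is absolutely continuous. By (R1) and Jensen's inequality conditionally on $E$,

$$|P_t'|\le E_{\theta+te}\big[I_E\,|e'S_{\theta+te}|\big]\le c_0P_t\log(2/P_t).$$

So $\log\log(2/P_t)$ is $c_0$-Lipschitz, unless $E$ is null. This gives

$$P_t\le2^{c_0t}P_0^{1-c_0t}\qquad(0\le c_0t<1).\tag{13}$$

*Verifying (B1).* We use the averaging argument behind Morrey's inequality. Let $U\subset\Theta$ be convex, with nonempty interior and diameter $s$. Let $Y$ be uniform on $U$, and put

$$F_\theta=f_\theta^{1/(2p)},\qquad G=\big(E_Y\|\nabla F_Y\|^{2p}\big)^{1/(2p)}.$$

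For $\theta\in U$, the law of $\theta+t(Y-\theta)$ has density at most $t^{-p}$ relative to that of $Y$. Hence, at every $x$,

$$|F_\theta-E_YF_Y|\le s\int_0^1t^{-1/2}G\,dt=2sG.$$

By (R1), each coordinate of the score has $L^{2p}(f_\theta)$-norm at most $2pc_0$. Since $\nabla F_\theta=F_\theta S_\theta/(2p)$, we get $\|G\|_{2p}\le c_0p$.

The function $u=(E_YF_Y+2sG)^{2p}$ dominates every $f_\theta$ with $\theta\in U$. By Hölder's inequality,

$$H(u,f_\theta)\le\|(F_\theta+4sG)^p-F_\theta^p\|_2\le4c_0p^2s(1+4c_0ps)^{p-1}.$$

So $u$ is a $\delta$-bracket if $\delta\le1$ and $s\le\delta/(12c_0p^2)$.

If $H(f_\theta,f_{\theta_k})\le\epsilon\le1$, then $\int\min(f_\theta,f_{\theta_k})\ge1/8$. The two parts of (R2) then give $\|\theta-\theta_k\|=O(\epsilon)$. Euclidean covering bounds now yield (B1) with $D=O(p\log2p)$ and $L=n$.

*Verifying (P).* Take $\epsilon_0=1/(2c_0^2)$. If $H(f_\theta,f_{\theta_k})\le\epsilon_0$, then $s=\|\theta-\theta_k\|\le c_0H(f_\theta,f_{\theta_k})\le1/(2c_0)$.

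Take $E=A_k^c$ and integrate the derivative of $\sqrt f$ along the segment from $\theta_k$ to $\theta$. The Minkowski and Cauchy–Schwarz inequalities and (R1) give

$$\big\|I_E(\sqrt{f_\theta}-\sqrt{f_{\theta_k}})\big\|_2\le O(s)\sup_{t\le s}P_t^{1/4}.$$

Since $P_0\le\omega/n_{\min}\to0$, (13) shows that the supremum tends to zero. So (P) holds for large $n$.

*Verifying (G).* Let $Q=Q(a,g)\le\kappa_0n_{\min}$. Choose a partition $(B_j)$ with $a_j=a_\vee$ on $B_j$. Then $Q=\sum_jH^2(a_j,g_+I_{B_j})$. In particular, the total mass of $a$ is at most $(\sqrt n+\sqrt Q)^2\le4n$.

Let $\theta_{k(j)}$ be a true centroid nearest to the centroid of $a_j$, and put $G_j=\sum_{k\ne k(j)}g_k$. By (R2), $\int\min(a_j,G_j)\le4Kn\tau(\Delta/2)$. Considering the cases $a_j\ge G_j/4$ and $a_j<G_j/4$ shows that

$$G_j\le4\min(a_j,G_j)+4(\sqrt{g_+}-\sqrt{a_j})^2.$$

Therefore

$$Z:=\sum_j\int_{B_j}G_j\le16K^2n\,\tau(\Delta/2)+4Q\le(4\kappa_0+o(1))\,n_{\min}.$$

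If some $k$ were not of the form $k(j)$, we would have $Z\ge n_k$. So, for small $\kappa_0$, we may reorder $a$ to have $k(j)=j$. Then $\sum_kH^2(g_+I_{B_k},g_k)\le2Z$, and $H(a,g)\le\sqrt Q+\sqrt{2Z}$. This proves (G) for a small fixed $\kappa_0$. Lemma 4 gives (B2).

*The error bound.* Let $a\in\mathcal B(g,2r)$. By (7) and (R2), its weights are at most $(1+o(1))n_k$, and its centroids are within $O(r/\sqrt{n_{\min}})$ of the true ones.

Use the classifier $\phi_k=I_{A_k}$. Apply (13) to each $A_k^c$, and then Jensen's inequality with weights $n_k/n$. For some $\eta=O(r/\sqrt{n_{\min}})$, this gives

$$\Omega(g,2r)\le(1+o(1))\,n(\omega/n)^{1-\eta}\le(1+o(1))\,\omega'(n/\omega')^{\eta}=(1+o(1))\,\omega'.$$

If $c'$ is large, Theorem 2 applies and $7ne^{-T}=o(n^{-c_0})$. The result follows from (5). ■

**Proof of Proposition 3.** On $\Theta$ we have $H^2(f_\theta,f_\vartheta)\asymp\|\theta-\vartheta\|$. Indeed, the densities are bounded above and below on their supports and are Lipschitz there, and the symmetric difference of the supports has volume of this order.

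(a) The supremum $u$ of the densities over a parameter ball of radius $s\le1$ satisfies $H^2(u,f_\theta)\le\int(u-f_\theta)=O(s)$ for every $\theta$ in that ball. This gives (B1) with fixed $D$ and $L=n$.

Here $\omega=0$, and we take the $A_k$ to be the Voronoi cells of the centroids. If $\|\theta-\theta_k\|\le s$, the support of $f_\theta$ leaves $A_k$ only in at most $K-1$ spherical caps of height at most $s$. So

$$\int_{A_k^c}f_\theta=O(s^{(p+1)/2}).\tag{14}$$

For $p\ge2$ this is $o(s)$, which gives (P) for a small fixed $\epsilon_0$.

If (G) failed for every fixed $\kappa_0$, there would be a sequence with $Q(a,g)/n\to0$ and $d^2(a,g)/n$ bounded away from zero. By compactness, $a/n$ has a limit point $a^\circ$. It satisfies $a_+^\circ=\sum_k\pi_kf_{\theta_k}$.

The Fourier transform of the centered truncated density is analytic, so it is nonzero on a dense set. The two mixing measures therefore coincide. Thus $a^\circ$ is a reordering of $(\pi_kf_{\theta_k})$, a contradiction. Lemma 4 gives (B2).

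By (7), the centroids of any $a\in\mathcal B(g,2r)$ are within $s=O(r^2/n)$ of the true ones. By (14), the Voronoi classifier gives $\Omega(g,2r)=O(ns^{(p+1)/2})$.

A point of $E_k$ lies within $s_0+s$ of another true centroid. So $E_k$ meets the support of $g_k$ only in caps of height at most $s$, and $\bar\Omega(r)$ obeys the same bound. Now apply (4) and (6) with $c'$ large.

(b) Move one of two touching centroids a distance $1/n$ toward the other. The new tuple is within bounded $H$-distance of $g$, and its overlap is bounded away from zero. So (iii) fails. Then (ii) fails too, because the proof that (ii) implies (iii) used neither (B1) nor (B2).

(c) The three properties of the noise used in the proof of Theorem 1(b) hold here with $s=s_0$. The touching pair has $\delta_{kl}=2$ and $\beta_{kl}>0$, so that proof applies unchanged. ■
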